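# Fast Neurons and the Combinatorial Explosion in Asynchronous Connectionist Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong and Tan simulated asynchronous threshold networks efficiently on conventional machines, assuming that every neuron ignores inputs shorter than a fixed positive time. We study what happens when $k$ neurons are exempt from this assumption. As in their model, timing is exact and there is no noise.

For $k\ge2$, these neurons and polynomially many ordinary ones can evaluate any quantified Boolean circuit with $n$ variables and size $s$ in time $2^{n/(k^2-k+2)}\mathrm{poly}(k,s)$. Conversely, for fixed $k$ and rational parameters, $t$ time units can be simulated in $t^{k^2-k+2}$ steps, up to a factor polynomial in the description length. For $k\le1$ the exponent of $t$ is only 1. Improving either the construction or the simulation in the exponent would beat exhaustive search for circuit satisfiability by an exponential factor. Unless that problem has subexponential circuits, polynomial simulation extends to a bounded number of exempt neurons and no further.

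## 1 Introduction

In 1949 the EDSAC kept its data as pulses circulating in delay lines. The capacity of such a memory is the length of the line divided by the length of the shortest pulse that can be regenerated. The same ratio appears in the asynchronous connectionist model of Hong and Tan [1]. Each nerve has a real delay, and each neuron has a *time threshold*: it reacts only to an input that stays steady for longer than that time. Hong and Tan require all time thresholds to be at least a positive constant $\delta$. They conclude that asynchronism does not help against combinatorial explosion.

How far can this requirement be relaxed? Call a neuron *fast* if its time threshold is below $\delta$, and *ordinary* otherwise. The answer for $k$ fast neurons is governed by the number

$$e(k)=\begin{cases}1,&k=0,1,\\ k^2-k+2,&k\ge2.\end{cases}$$

We construct small machines with $k$ fast neurons that perform an exhaustive search in the $e(k)$th root of the usual time. Two fast neurons give the fourth root, and three give the eighth. With $O(\sqrt{n/\log n})$ of them, quantified formulas in $n$ variables are decided in polynomial time. The delays are rational numbers of polynomial length, and they must be exact.

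We also simulate $t$ time units of any machine with $k$ fast neurons and rational parameters in about $t^{e(k)}$ steps. Both results are unconditional. Together they show that $e(k)$ is the exact exponent, provided exhaustive search is essentially optimal for the satisfiability of general circuits.

Several earlier ideas enter the proofs. Networks with no time thresholds are Boolean delay equations. Dee and Ghil [2] bounded their switchings per unit time by $O(t^{l-1})$ for $l$ distinct delays, and Ghil and Mullhaupt [3] studied linear equations in which this number grows; see the survey [4]. Our Theorem 1 refines that count. Pratt and Stockmeyer [5] showed that shifts and Boolean operations on long bit vectors capture polynomial space in polynomial time, and we use their method of computing with whole truth tables. Nagy and Vályi [6] obtained a similar result for subsets of an interval. Oltean and Muntean [7] generated all subset sums with optical delay lines, using new components for each item. Maass [8] computed with phase differences between spikes.

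These works do not determine the power of a prescribed number of fast elements. The difficulty is that $k$ neurons have only $k^2-k+1$ independent cycles of nerves. To reach $e(k)$, every cycle must contribute to the speed-up, while the same neurons also do all the storage, routing and logic.

We use the following terms. The symbol poly denotes a polynomial with absolute constants. Algorithms are deterministic and run on a RAM. Circuits consist of NOT gates and binary AND and OR gates, and their size includes the inputs. A *quantified circuit* is a circuit preceded by a quantifier for each of its variables.

## 2 Asynchronous Connectionist Models

A machine has $m$ neurons. For each ordered pair $(i,j)$, including $i=j$, there is one nerve, with weight $w_{ij}$ and delay $d_{ij}$. Neuron $j$ has a threshold $T_j$ and a time threshold $\delta_j$. We require

$$\delta\le d_{ij}\le\Delta,\qquad 0\le\delta_j\le\Delta,$$

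where $\delta>0$ and $\Delta$ are constants. Our constructions use $\delta=1/2$ and $\Delta=3$. The model of [1] is the case with no fast neuron.

The state $v_j(\tau)\in\{0,1\}$ equals a given initial state for $\tau<0$. Put

$$u_j(\tau)=1\iff \sum_i w_{ij}\,v_i(\tau-d_{ij})>T_j .$$

For $\tau\ge0$, if $u_j$ is constant on $[\tau-\delta_j,\tau]$, then $v_j(\tau)$ equals that constant. Otherwise the neuron keeps its state. Induction over intervals of length $\delta$ shows that this defines right-continuous step functions.

A change of $v_j$ is a *switching*. A maximal interval on which $u_j$ is constant is a *run*. The definition gives three properties.

1. Successive switchings of neuron $j$ are more than $\delta_j$ apart.
2. A switching of neuron $j$ at a positive time comes exactly $d_{ij}+\delta_j$ after a switching of some neuron $i$.
3. If all runs of $u_j$ are longer than $\delta_j$, then $v_j(\tau)=u_j(\tau-\delta_j)$ for $\tau\ge0$.

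We number the fast neurons $1,\dots,k$ and write $h=\lfloor t/\delta\rfloor+1$. The following $g=k^2-k$ closed walks will be used throughout:

$$1\to j\to1\quad(2\le j\le k),\qquad 1\to i\to j\to1\quad(2\le i,j\le k).\tag{1}$$

**Theorem 1** *Let $k\ge1$. The fast neurons switch at most $k^2mh^{k^2-k+2}$ times in $[0,t]$. For fixed $k$ and each $t\ge2$, some machine with $k$ fast and two ordinary neurons switches $\Omega(t^{k^2-k+2})$ times in $[0,t]$.*

Proof. An ordinary neuron switches at most $h$ times. Trace a switching of a fast neuron backwards by property 2. Stop at a switching of a fast neuron that occurs at time 0 or is caused by an ordinary neuron. This gives a walk through fast neurons with fewer than $h$ nerves. There are $k^2$ choices for its two ends, and then at most $(m-k)h+1\le mh$ choices for its starting time.

If the walk uses nerve $(i,j)$ exactly $c_{ij}$ times, its duration is $\sum c_{ij}(d_{ij}+\delta_j)$. For each $j\ge2$, the balance of entries and exits at $j$ determines $c_{1j}$ from the ends of the walk and the $k^2-k+1$ counts not of this form. Each of those counts has at most $h$ values. This proves the upper bound.

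For the example, give the fast neurons thresholds 0 and time thresholds 0. Join them by nerves of weight 2, with delays in $[1,2]$ that, together with 1, are linearly independent over the rationals. Add two self-inhibiting ordinary neurons, both on during $[4a,4a+2)$ for $a=0,1,\dots$. Connect them to neuron 1 with weights $1,-1$ and delays $1,1+\eta$. All neurons are initially off.

Neuron 1 is then on exactly in the intervals $[\sigma,\sigma+\eta)$, where $\sigma$ is $4a+1$ plus the duration of a closed walk from 1. For small enough $\eta$, each such $\sigma\le t$ is a switching. The loop $1\to1$ and the walks (1) have linearly independent count vectors, and durations at most 6. Choose $a$ and their $g+1$ multiplicities freely between 0 and $(t-1)/(6(g+2))$. This gives $\Omega(t^{g+2})$ distinct values of $\sigma\le t$. ∎

**Theorem 2** *(Simulation Theorem) Consider a machine with $m$ neurons, $k$ of them fast.*

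*(a) If the parameters and $t$ are rational, with total description length $\ell$, the states at time $t$ can be computed in $h^{e(k)}\mathrm{poly}(\ell)$ steps.*

*(b) For arbitrary real parameters, some circuit of size $\mathrm{poly}(mh^{k^2+1})$ computes the states at time $t$ from the initial states.*

We prove (a) for $k\ne1$ here. Keep a priority queue of *arrivals* and *deadlines*, starting with a deadline at time 0 for every neuron. At each event time $\tau$, first process all arrivals and recompute the $u_j$. If $u_j$ has changed, cancel any pending deadline of $j$ and set one at $\tau+\delta_j$. Then put $v_j=u_j$ for each neuron with a deadline at $\tau$. Every switching schedules $m$ arrivals. Theorem 1 bounds the number of events, and each costs $\mathrm{poly}(\ell)$ steps.

A single fast neuron may switch $\Omega(t^2)$ times, so for $k=1$ we must avoid listing its switchings. That case and part (b) are proved in the appendix.

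## 3 Drum Model

A *drum machine* has a circle of $P\ge2$ cells $X(c)$, $c\in\mathbb Z_P$, initially zero, and $g$ fixed *rotations* $\rho\in\mathbb Z_P$. An *arc* is a set of consecutive cells. There are three kinds of instructions.

1. Set all cells of an arc to 0, or all to 1.
2. Read one cell.
3. Choose an arc $I$ and one of the rotations $\rho$. Simultaneously for all $c\in I$, replace $X(c+\rho)$ by $X(c)$, or by $X(c+\rho)\wedge X(c)$, or by $X(c+\rho)\vee X(c)$. We call these a copy, an AND and an OR.

The instructions are issued by a *control of size $S$*. This is a finite automaton whose next state and next instruction are computed, from its state and the last bit read, by a circuit of size $S$. Its initial state may contain an input.

**Theorem 3** *Let $k\ge2$. A drum machine with $k^2-k$ rotations and a control of size $S$ can be simulated by $k$ fast neurons and $\mathrm{poly}(k,S,\log P)$ ordinary neurons, in time $\mathrm{poly}(k,S,\log P)$ per instruction. The parameters are rational and can be computed in polynomial time.*

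Proof. The drum will circulate in the nerve from neuron 1 to itself. The control will act on it by changing thresholds during short, precisely placed intervals. Nerves that we do not mention have weight 0.

*The control.* Take neurons with time thresholds 1, joined by delays 1. By property 3 they act as a synchronous network whose steps are the intervals $[2a,2a+2)$. Neurons can compute AND, OR and NOT, so such a network can run the control. It executes one instruction in each *round*, and all rounds have the same polynomial length. Let $t_0$ be an even time at a fixed position in the round, well after the instruction has been computed and well before the round ends.

*Windows.* Let $\omega$ be a fixed integer. Suppose the control has computed multiples $\alpha\le\beta$ of $1/P$ in $[t_0-2,t_0+8]$, given relative to $t_0$. We show how $O(\log P)$ ordinary neurons can add $\omega$ to the sum of a given neuron exactly during $[\alpha,\beta)$.

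It suffices to make a neuron that is on exactly during $[\gamma,t_0+10)$, for a computed multiple $\gamma$ of $1/P$ in $[t_0-3,t_0+7]$. Two such neurons, with $\gamma=\alpha-1$ and $\gamma=\beta-1$, are then joined to the target with delay 1 and weights $\omega$ and $-\omega$.

A *stage* receives a pulse $z$ and a control bit $b$, which is held constant while the pulse passes. Two neurons compute $z\wedge\neg b$ and $z\wedge b$. A third takes their OR, through nerves of delays $1$ and $1+\epsilon$ respectively. Thus the stage delays the pulse by $4+b\epsilon$.

Chain together eleven stages with $\epsilon=1$ and one stage with $\epsilon=2^i/P$ for each power $2^i<P$. Let $\lambda$ be their number. The control selects stages whose $\epsilon$'s sum to $\gamma-t_0+4$, and sends in a pulse of length 20 at time $t_0-6-4\lambda$. The pulse emerges during $[\gamma-2,\gamma+18)$. A last neuron takes its AND with a synchronous neuron that is on during $[t_0-6,t_0+8)$. This last neuron is on during $[\gamma,t_0+10)$. All runs in the construction are longer than 1, so property 3 applies throughout.

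We provide a constant number of windows for each fast neuron. An unused window has $\alpha=\beta$.

*The fast neurons.* They have time threshold 0 and are initially off. Name the rotations $\rho_j$ and $\rho_{ij}$ after the walks (1), with representatives in $[0,P)$. For $2\le i,j\le k$ put

$$w_{11}=w_{ij}=2,\qquad w_{1j}=w_{j1}=1,$$

$$d_{11}=d_{1j}=1,\qquad d_{j1}=1+\frac{\rho_j}{P},\qquad d_{ij}=2+\frac{(\rho_{ij}-\rho_j)\bmod P}{P}.$$

The walk belonging to a rotation $\rho$ has a duration $D\in[2,6)$ with $D\equiv\rho/P \pmod 1$.

Let $F_j(\tau)$ be the weighted sum that neuron $j$ receives from the fast neurons. Using the windows, we make $j$ be on exactly when $F_j(\tau)\ge\theta_j(\tau)$, for a level $\theta_j$ chosen by the control. Outside the windows,

$$\theta_1=2,\qquad \theta_j=2k\quad(j\ge2).$$

Since $F_j\le2k-1$, the neurons $j\ge2$ are off outside their windows. We shall see that signals from these neurons never overlap on arrival at neuron 1. Hence $v_1(\tau)=v_1(\tau-1)$ whenever $\theta_1=2$. Cell $c$ is the value of $v_1$ on $[c/P,(c+1)/P)$ modulo 1.

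*Writing.* An arc $I$ corresponds to a half-open time interval $W$, of length at most 1, that starts in $[t_0,t_0+1)$. To set the arc to 1 or to 0, put $\theta_1=0$ or $\theta_1=4$ during $W$.

*Moving.* For the rotation $\rho_j$, put $\theta_j=1$ during $W+1$. Neuron $j$ then repeats the contents of $I$, and they reach neuron 1 during $W+D$.

For $\rho_{ij}$, put $\theta_i=1$ during $W+1$, and $\theta_j=2$ during $W+1+d_{ij}$. At level 2, neuron $j$ ignores the signal of weight 1 from the drum and repeats the signal of weight 2 from neuron $i$. No signal emitted in a window returns in that same window, because the delays are at least 1. The argument includes the case $i=j$. Again the contents of $I$ reach neuron 1 during $W+D$.

In this second case an unwanted copy also reaches neuron 1, during $W+1+d_{i1}$. Since $d_{ij}+d_{j1}-d_{i1}>1$, it is over before $W+D$ begins. It has weight 1, so it has no effect at levels 2 and 4.

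During $W+D$ we therefore have $F_1=2X(c+\rho)+X(c)$, as $c$ runs through $I$. Level $\theta_1=1$ gives the OR, and level 3 gives the AND. For a copy, use level 4 during $W+D-1$ and level 1 during $W+D$. As $D\ge2$, the target is erased only after the whole source has been sent. So the source and target may overlap.

*Reading.* To read cell $c$, let $\sigma=t_0+c/P$. We use an ordinary neuron, initially on, with time threshold 3 and threshold $-1/2$. It receives $v_1(\tau-1)$ with weight 1, a window of weight $-2$ on $[\sigma-2,\sigma+2)$, and a window of weight 1 on $[\sigma,\sigma+1/P)$.

If $X(c)=0$, its input has a run of zeros of length 4, and it is off during $[\sigma+1,\sigma+5)$. If $X(c)=1$, that run is broken into two of length at most 2, and it stays on. In both cases its state is $X(c)$ throughout the synchronous step $[t_0+2,t_0+4)$. The control obtains the bit by an AND with a neuron that is on only in that step. ∎

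The time thresholds need not be exactly zero. All switchings above occur at multiples of $1/P$. We may therefore give the fast neurons time threshold $1/(2P)$ and shorten their incoming delays by the same amount. By property 3 the computation is unchanged.

## 4 Vector Model

A *vector machine* with parameters $U,g\ge2$ has $R$ registers, each with bits numbered $0,\dots,L-1$, where $L=U^{g+1}$. It has a control as before. An instruction may clear a register, set or read one bit, or store the bitwise AND or OR of two registers in a register. An instruction may also shift a register towards higher positions by one of the distances

$$1,\ U,\ \dots,\ U^{g-1},$$

filling with zeros.

We want to obtain all $g$ shifts from a drum with $g$ rotations. Then no rotation is left for bringing registers together. We solve this by letting two of the rotations do both jobs. They move registers along the rows and columns of a torus, and a full turn around the torus produces a shift.

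**Theorem 4** *A vector machine that executes at most $T$ instructions can be simulated by a drum machine with $g$ rotations and $\log P=O(\log(RLT))$, using $O(R^2)$ drum instructions per instruction. The size of the control grows by at most a polynomial in $R$, $g$ and $\log P$.*

Proof. Put

$$p=2R,\quad q=2R+1,\quad K=pq,\quad M=(T+1)R+q,$$

$$H=M(q+pU)+KL,\qquad P=KH.$$

Divide the drum into $K$ blocks of $H$ cells. The rotations are

$$\rho_0=q(H+1),\qquad\rho_1=p(H+U),\qquad\rho_i=KU^i\quad(2\le i<g).$$

For $0\le x,y\le M$, let *place* $(x,y)$ be the arc of $KL$ cells that starts at

$$x\rho_0+y\rho_1=(xq+yp)H+(xq+ypU)\pmod P.$$

By the choice of $H$, it lies inside block $(xq+yp)\bmod K$. Since $p$ and $q$ are coprime, two places lie in different blocks unless their first coordinates agree modulo $p$ and their second coordinates agree modulo $q$.

A register stored at a place has its bit $N$ at offset $KN$. The other cells are irrelevant. A copy by $\rho_0$ carries a register from $(x,y)$ to $(x+1,y)$, and a copy by $\rho_1$ carries it to $(x,y+1)$.

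After $a$ AND or OR instructions, we keep register $r$, for $0\le r<R$, at the place

$$(aR+r,\ aR+R-1-r).\tag{2}$$

Clearing, setting and reading are then single drum instructions.

For an AND or OR, we rebuild all the registers at the places (2) with $a+1$ in place of $a$. Take coordinates relative to $(aR,aR)$. The old places lie in $[0,R)^2$ on the line $x+y=R-1$. The new ones lie in $[R,2R)^2$ on the line $x+y=3R-1$. All points of $[0,2R)^2$ belong to different blocks.

Any old place is joined to any new place by $2R$ unit steps in the positive directions, and the intermediate points lie strictly between the two lines. We can therefore copy along such a path without disturbing any other register. Carry each unchanged register to its new place. For the result register, carry the first operand to its new place, and then carry the second operand there with an AND or OR as the last step. This takes $2R(R+1)$ drum instructions.

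For a shift by $U^i$, we displace the first $K(L-U^i)$ cells of the register by $KU^i$, and then clear its first $KU^i$ cells. For $i\ge2$ the displacement is a single copy. For $i=0,1$ we use

$$p\rho_0\equiv K,\qquad q\rho_1\equiv KU\pmod P.$$

Thus $p$ successive copies by $\rho_0$ give the displacement for $i=0$. They pass through the places $(x+1,y),\dots,(x+p-1,y)$. The blocks of these places contain no register, because the places (2) have distinct second coordinates modulo $q$. In the same way, $q$ copies by $\rho_1$ serve for $i=1$, because the places (2) have distinct first coordinates modulo $p$.

All coordinates used are at most $M$. The control needs only $a$, a few counters and arithmetic modulo $P$. ∎

We now come to the main result.

**Theorem 5** *(Speed-up Theorem) Given $k\ge0$ and $1\le n\le s$, one can construct in time $\mathrm{poly}(k,s)$ a machine with rational parameters, $k$ fast neurons and $\mathrm{poly}(k,s)$ ordinary neurons, with the following property. If the initial states of its input neurons encode a quantified circuit with $n$ variables and size at most $s$, then its output neuron holds the truth value from time*

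$$2^{n/e(k)}\,\mathrm{poly}(k,s)$$

*onwards.*

Proof. For $k\le1$, a synchronous control alone tries all assignments in depth-first order.

Let $k\ge2$, so that $e(k)=g+2$. Put $u=\lceil n/(g+2)\rceil$ and $U=2^u$, and add dummy variables to make $(g+2)u$ in all. The outer $(g+1)u$ variables are identified with the binary digits of a position $N<L$, the outermost being the most significant. Call the inner $u$ variables $y$.

We describe a vector program. For $b<gu$, write $Z^{(b)}$ for the register $Z$ shifted by $2^b$. Since $2^b=2^{b\bmod u}U^{\lfloor b/u\rfloor}$, this shift costs at most $U$ instructions.

*Step 1.* For each digit $b$ and value $\nu\in\{0,1\}$, we build the table of all $N$ whose digit $b$ equals $\nu$. First set the bits $zU^g$, $0\le z<U$, one at a time. If $b\ge gu$, set only those whose digit $b$ equals $\nu$. Then, for $b'=0,\dots,gu-1$, replace $Z$ by

- $Z\vee Z^{(b')}$, if $b'\ne b$;
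- $Z^{(b')}$, if $b'=b$ and $\nu=1$;
- $Z$, if $b'=b$ and $\nu=0$.

No carries occur, because digit $b'$ is zero in all positions that are set before it is treated. The OR of two complementary tables gives a register of ones.

*Step 2.* For each of the $U$ values of $y$, evaluate the circuit at all positions $N$ at once. We keep tables both for each gate and for its negation, so AND and OR suffice. Take the values of $y$ in depth-first order and combine the results according to their quantifiers, using a stack of $u+1$ registers. This leaves a register $Z$ in which $Z(N)$ is the value of the formula with $y$ quantified.

*Step 3.* For $b=0,\dots,gu-1$, replace $Z$ by $Z\vee Z^{(b)}$ if the variable of digit $b$ is existential, and by $Z\wedge Z^{(b)}$ if it is universal. By induction, after digit $b$ is treated, each position whose digits $0,\dots,b$ are all 1 holds the value of the formula with those variables quantified.

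*Step 4.* Read the $U$ bits at positions $zU^g+U^g-1$. The control combines them, in depth-first order, according to the outermost $u$ quantifiers. It then halts and keeps the answer.

The program uses $O(s+k^2)$ registers and $O(U(s+k^2)^2)$ instructions. Its control stores the input circuit, some counters and a stack of bits, and has polynomial size. Also $\log L\le n+g+1$ and $U\le2\cdot2^{n/e(k)}$. Theorems 4 and 3 finish the proof. ∎

Since $e(k)\ge(k-1)^2$, the choice $k=\lceil\sqrt{n/\log_2 n}\,\rceil+1$ gives polynomial time.

To state the lower bounds we use two unproved assumptions. Both concern the satisfiability of general circuits with $n$ variables and size $s$.

**Assumption 1** *There is no $\epsilon>0$ for which the problem has an algorithm with running time $2^{(1-\epsilon)n}s^{O(1)}$.*

**Assumption 2** *There is an $\epsilon>0$ for which the problem has no circuits of size $2^{\epsilon n}s^{O(1)}$.*

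These are weaker forms of the strong and the non-uniform exponential time hypotheses, which make such assertions already for formulas in conjunctive normal form; see [9].

**Theorem 6** *Fix $k\ge0$ and $0<\epsilon<1$. Under Assumption 1:*

*(a) No algorithm computes the states at time $t$ of all rational machines with $k$ fast neurons in $h^{e(k)-\epsilon}\ell^{O(1)}$ steps.*

*(b) No rational machines with $k$ fast neurons, constructible in time $s^{O(1)}$, decide circuit satisfiability in time $2^{n/(e(k)+\epsilon)}s^{O(1)}$.*

Proof. Apply an algorithm as in (a) to the machines of Theorem 5, with all quantifiers existential. It decides satisfiability in $2^{(1-\epsilon/e(k))n}s^{O(1)}$ steps. Apply Theorem 2(a) to machines as in (b). It decides satisfiability in $2^{ne(k)/(e(k)+\epsilon)}s^{O(1)}$ steps. Both contradict the assumption. ∎

Call a class of machines *polynomially simulable* if there is a constant $c$ such that, for every machine in the class and every $t\ge2$, a circuit of size $(mt)^c$ computes the states at time $t$ from the initial states. This is the property that excludes help against combinatorial explosion. It follows from any simulation by polynomially many Boolean gates with polynomial slowdown.

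**Theorem 7** *(a) Let $\kappa$ be a nondecreasing function. Consider the machines that have at most $\kappa(m)$ fast neurons among $m$. This class is polynomially simulable if $\kappa$ is bounded. Under Assumption 2, it is not polynomially simulable if $\kappa$ is unbounded.*

*(b) With no restriction on the number of fast neurons, non-uniform families of machines with polynomial size and polynomial running time decide exactly the languages in PSPACE/poly.*

Proof. The bounded case is Theorem 2(b). Suppose that $\kappa$ is unbounded and that the class is polynomially simulable with constant $c$. Given $\epsilon>0$, fix $k$ with $c/e(k)<\epsilon$. Add idle ordinary neurons to the machines of Theorem 5 until $\kappa(m)\ge k$. The simulating circuits then decide satisfiability and have size $2^{\epsilon n}s^{O(1)}$. As $\epsilon$ was arbitrary, Assumption 2 fails.

For (b), a language in PSPACE/poly reduces to true quantified formulas by circuits of polynomial size. The control performs this reduction and then runs the program of Theorem 5 with $k=\lceil\sqrt n\,\rceil+1$. The converse is proved in the appendix. ∎

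## 5 Conclusion

The lower bound on time thresholds in the model of Hong and Tan is essential. One exempt neuron leaves the cost of simulation nearly linear in the running time. With $k\ge2$ exempt neurons, exhaustive search is accelerated to its $(k^2-k+2)$th root. Under Assumption 1 this exponent is exact. Under Assumption 2, polynomial simulation survives precisely when the number of exempt neurons is bounded.

The construction distinguishes exponentially close instants, so it marks a boundary of the mathematical model and is not a proposal for hardware. It also uses every nerve between the fast neurons. We leave open the exact cost of simulation when their wiring is a prescribed sparse graph.

## 6 Appendix

### The Proof of Theorem 2(a) for One Fast Neuron

Write $x=v_1$, $d=d_{11}$, $\eta=\delta_1$ and $D=d+\eta$. We first show how to follow $x$ when the earlier switchings of the ordinary neurons are known.

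Cut the time axis at the multiples of $\delta$, and wherever a switching of an ordinary neuron reaches neuron 1. This gives $O(mh)$ pieces $[\alpha,\beta)$. On each piece $u_1(\tau)=\varphi(x(\tau-d))$, where $\varphi$ is a constant, the identity or negation.

At time $\alpha$ we store the switching times of $x$ in $[\alpha-D,\alpha)$, reduced modulo $D$, in a balanced search tree with subtree sizes. We also store the last value of $x$, and the value and starting time of the current run of $u_1$. For any subinterval of $[\alpha-D,\alpha)$, a constant number of tree operations gives its first and last switching. By parity, they also give the values of $x$ at its ends. Hence we can find the first and last jump of $u_1$ in the next piece.

To advance to $\beta$, take the stored times in $[\alpha-D,\beta-D)$ and increase them by $D$. Call the results *candidates*. Their residues are already in the tree.

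By property 1, $x$ switches at most once in the part of the piece up to and including $\alpha+\eta$. Whether and when it does so is determined by its last value and the run of $u_1$ containing $\alpha$. If $\varphi$ is constant, there is no later switching in the piece.

Otherwise, the jumps of $u_1$ in $(\alpha,\beta-\eta)$ are exactly the times $\sigma-\eta$, where $\sigma>\alpha+\eta$ is a candidate. Each begins a run longer than $\eta$, by property 1 and because $\sigma<\beta$. These runs alternate in value. So every such candidate is a switching, except possibly the first, which we test directly. There are no other switchings after $\alpha+\eta$.

Thus each piece requires a constant number of queries, at most one insertion, and some deletions. The retained candidates are not visited. The total is $O(mh)$ tree operations.

Now we compute the ordinary neurons over successive intervals $B=[b\delta,(b+1)\delta)$. For each ordinary neuron $j$, keep a separate copy of the structure and advance it to time $(b+1)\delta-d_{1j}\le b\delta$. This uses only switchings already computed, and adds $O(h)$ cuts in all. Since $D\ge\delta$, the copy answers queries about $x$ on $B-d_{1j}$. At negative times $x$ is its initial state.

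Cut $B$ wherever a switching of an ordinary neuron reaches $j$. On each of the $O(m)$ pieces, $u_j$ is a fixed function of $x(\tau-d_{1j})$. Find its first and last jump in the piece and its values at the ends. Runs between these two jumps are shorter than $\delta\le\delta_j$ and cannot switch neuron $j$. We therefore know every run that can switch it, and so we know $v_j$ on $B$.

The whole simulation takes $O(m^2h)$ tree operations, each of cost $\mathrm{poly}(\ell)$. ∎

### Real Parameters

We follow the idea of the gap theorem in [1]. To include ties between events, we use a theorem of Frank and Tardos [10]:

*For $z\in\mathbb Q^r$ and a positive integer $N$, there is $z'\in\mathbb Z^r$ with $\|z'\|_\infty\le2^{4r^3}N^{r(r+2)}$ such that $a\cdot z$ and $a\cdot z'$ have the same sign for all $a\in\mathbb Z^r$ with $\|a\|_1\le N-1$.*

Such a $z'$ also exists for real $z$. Indeed, a finite system of rational linear equations and strict inequalities that has a real solution has a rational one.

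Every event time in the priority queue of Section 2 is a sum of at most $2h$ delays and time thresholds. The algorithm only compares these sums with each other and with $t$. Apply the theorem to the vector of all $d_{ij}$, all $\delta_j$ and $t$, with $N=4h+1$. Apply it also to the weights and threshold of each neuron, with $N=m+2$. We obtain integer parameters of length $\mathrm{poly}(m,\log h)$. On these, for every initial state, the algorithm takes the same steps and gives the same answer as before.

By Theorem 1 it runs in time $\mathrm{poly}(mh^{k^2+1})$. Converting it into a circuit proves Theorem 2(b).

Finally, we prove the remaining inclusion of Theorem 7(b). Take the integer parameters as advice. All switchings now occur at integer times. To find $v_j(\tau)$ for an integer $\tau\ge0$, search for the last integer $\tau'\in[0,\tau]$ such that $u_j$ is constant on $[\tau'-\delta_j,\tau']$, and return $u_j(\tau')$. The time $\tau'=0$ always qualifies. Each required value of $u_j$ is computed recursively from states at least one delay earlier.

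The inequalities $hd_{ij}>t$ were preserved by the replacement, so the recursion has depth at most $h+1$. Each level stores polynomially many bits. For polynomial $m$ and $h$, the computation therefore uses polynomial space. ∎
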